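\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Distributed Optimization with Coupling Constraints at Rate $O(k^{-3/2})$ with Optimal Gradient and Proximal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed composite convex optimization with coupled nonlinear inequality and linear equality constraints. The IPLUX algorithm of Wu, Wang, and Lu solves this problem at rate $O(1/k)$, using gradients of the smooth costs and local proximal subproblems for the remaining terms. With the same local operations, we reduce the objective error and the violation of every constraint at rate $O(k^{-3/2})$. The bound has no logarithmic factor and no explicit dependence on the numbers of variables and constraints. Moreover, accuracy $\epsilon$ takes $O(\epsilon^{-2/3})$ subproblems and communication rounds but only $O(\epsilon^{-1/2})$ gradients, whereas IPLUX is guaranteed to need $O(\epsilon^{-1})$ of each. Both oracle counts are optimal for deterministic algorithms, and the number of rounds is optimal on every graph for support-respecting algorithms. The method is a center-of-gravity scheme in which Nesterov's acceleration acts by exponentially tilting the measure. The results concern oracle calls and communication. One agent evaluates log-concave integrals, and this arithmetic is not counted.
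\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how fast a network of $n$ agents can solve
\begin{equation}\label{eq:prob}
\begin{split}
\underset{x_i\in\R^{d_i},\;i=1,\ldots,n}{\operatorname{minimize}}~~&\sum_{i=1}^n\bigl(f_i(x_i)+h_i(x_i)\bigr)\\
\operatorname{subject~to}~~~~&\sum_{i=1}^n g_i(x_i)\le\mathbf{0}_{m_1},\\
&\sum_{i=1}^n(A_ix_i-b_i)=\mathbf{0}_{m_2}.
\end{split}
\end{equation}
Agent $i$ alone knows the data with index $i$. The cost $f_i$ is convex and smooth, and is accessed through its gradient. The convex cost $h_i$ may be nonsmooth and may encode a local constraint set. The components of $g_i$ are convex and Lipschitz, and need not be differentiable. Neither strong convexity nor compactness is assumed.

\subsection{Motivating Examples}

\subsubsection{Resource Allocation} When users share a communication or power network, each link and each time slot contributes a capacity constraint. The operator needs to control the worst overload, and the number of constraints can far exceed the number of iterations that time permits.

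\subsubsection{Distributed Control} In model predictive control of interconnected plants, the dynamics give linear equalities and the joint operating limits give convex inequalities. Both grow in number with the prediction horizon.

Both examples call for a bound on each individual constraint whose constant does not grow with the number of constraints.

\subsection{Literature Review}\label{ssec:lit}

Early distributed methods for nonlinear coupling constraints converge asymptotically \cite{Chang14,Falsone17} or at rate $O(\ln k/\sqrt{k})$ \cite{Liang19}. Wu, Wang, and Lu \cite[Theorem~1]{WWL} obtained the rate $O(1/k)$ for \eqref{eq:prob} with their algorithm IPLUX. Later work reaches the same order for more general couplings \cite{Wang24} and, under strong convexity, for non-averaged iterates \cite{Qiu25} and time-varying digraphs \cite{Kim26}. Accelerated rates are known for smooth objectives with affine constraints, with constants that involve the condition number of the constraint matrix \cite{Yar24,Yar26,Obz26}. In related settings, sliding methods lower the number of gradients to $O(\epsilon^{-1/2})$, but still use $O(\epsilon^{-1})$ communications or matrix-vector products \cite{LOZ,ZL}. The order $1/k$ is a true barrier for the \emph{Euclidean} norm of the constraint residual in high dimension \cite{Nem92,OX}.

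Recent centralized results show that the barrier moves when the multipliers are measured in the $\ell_1$ norm. Bilinear games over a simplex can be solved with $\tilde O(\epsilon^{-2/3})$ matrix-vector products \cite{KOS}, which is nearly optimal \cite{KS}. A Euclidean-smooth function can be minimized over an $\ell_1$ ball at rate $\tilde O(k^{-3})$ \cite{MBGM,Log26}; see \cite{Ouy26} for quadratics. These works are the closest to ours, and applying the last rate to a smoothed dual of \eqref{eq:prob} is what suggests the exponent $3/2$. On that route, however, each of the $\epsilon^{-2/3}$ steps minimizes a regularized Lagrangian with condition number of order $\epsilon^{-1}$. A direct implementation thus takes about $\epsilon^{-7/6}$ gradients, more than IPLUX. The main difficulty we resolve is to accelerate in the multipliers and in the smooth cost at once.

Our construction borrows several ideas. The center-of-gravity method is due to \cite{Levin,Newman}; it is used with log-concave priors in \cite{GNT} and for a low-dimensional block of a saddle-point problem in \cite{FG26}. Cuts generated by proximal steps come from \cite{SS99,ES08}, and the recovery of a solution from cuts follows \cite{NOR}. The gradient points are chosen as in Nesterov's method \cite{Nes,AO}. Lower bounds on the measure of an intersection of slabs, by \v{S}id\'ak's inequality and by chaining, appear in \cite{Gia97,Tal93}.

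\subsection{Contributions and Paper Organization}

We develop a \underline{til}ted centroi\underline{d} \underline{e}xtragradient algorithm, called TILDE, with the following guarantees.
\begin{enumerate}
\item The objective error and the largest constraint violation are $O(k^{-3/2})$ after $k$ iterations (Theorem~\ref{thm:rate}). The bound is free of logarithms and dimensions. The agents need not know the horizon or any bound on a primal or dual solution.
\item Accuracy $\epsilon$ takes $O(\epsilon^{-1/2})$ gradients and $O(\epsilon^{-2/3})$ local subproblems per agent. With $m$ constraints, the second count is also $O(\epsilon^{-1/2}+m\ln^2(1/\epsilon))$, so the constraints have only an additive cost (Theorem~\ref{thm:cost}).
\item The exponents $1/2$ and $2/3$ cannot be lowered in a dimension-free bound. For support-respecting algorithms, the dependence of the leading term on the graph is also optimal (Theorem~\ref{thm:lower}).
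\end{enumerate}
The price is a spanning tree, longer messages, and heavy arithmetic at one agent. Section~\ref{ssec:dist} describes these costs.

Section~\ref{sec:reform} reformulates the problem and Section~\ref{sec:alg} constructs TILDE. Section~\ref{sec:conv} states the convergence results, Section~\ref{sec:lower} gives worst-case examples, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$, and maximum norms. For a finite measure $\nu$, $|\nu|$ is its total mass, and its centroid is the mean of $\nu/|\nu|$. In Sections~\ref{sec:conv}--\ref{sec:lower} and the Appendix, the $O(\cdot)$ in a theorem or proof hides only absolute constants.

\section{Problem Reformulation}\label{sec:reform}

\subsection{Constraint Aggregation}

Stack the decisions into $x\in\R^d$, where $d=\sum_id_i$. Let $f(x)=\sum_if_i(x_i)$, $h(x)=\sum_ih_i(x_i)$, $\Phi=f+h$, $m=m_1+m_2\ge1$, and
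\[
G(x)=\sum_{i=1}^n\begin{bmatrix}g_i(x_i)\\A_ix_i-b_i\end{bmatrix},\qquad \mathcal C=\R_+^{m_1}\times\R^{m_2}.
\]
Let $\Pi$ be the Euclidean projection onto $\mathcal C$. The vector $r(x)=\Pi(G(x))$ lists the constraint violations at $x$. The sparse constraints that \cite{WWL} treats separately are included in $G$ by padding with zeros. We denote the optimal value by $\Phi^\star$.

\subsection{Underlying Graph}

The agents form a connected undirected graph $\mathcal G$ with diameter $\Delta_{\mathcal G}$. In one communication round, each agent exchanges a message with its neighbors. We fix a root and a breadth-first spanning tree. A broadcast from the root then takes at most $\Delta_{\mathcal G}$ rounds, and so does summing local vectors at the root.

\subsection{Lifted Problem}

We give $f$ its own copy $y$ of the decision variable and attach a multiplier $p$ to the difference of the copies. For $y,p\in\R^d$, $w\in\dom h$, and $\lambda\in\mathcal C$, let
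\[
\Gamma(y,w;p,\lambda)=f(y)+h(w)+\ip{p}{w-y}+\ip{\lambda}{G(w)}-\Phi^\star.
\]
This function is convex in $(y,w)$. We look for a pair $(y,w)$ that makes $\Gamma$ small over a large set of $(p,\lambda)$. The search takes place in the space of points $z=(x,p,\lambda)\in\R^{2d+m}$.

Besides $\nabla f$ and the values of $G$, the only oracle we use is
\begin{equation}\label{eq:sub}
\begin{split}
X_\eta(x,p,\lambda)=\argmin_{w}\;&h(w)+\ip{p}{w}+\ip{\lambda}{G(w)}\\
&+\frac{1}{2\eta}\|w-x\|^2,
\end{split}
\end{equation}
where $\eta>0$ and $\lambda\in\mathcal C$. It splits into $n$ local subproblems. Each has the form of the primal update of IPLUX, without the quadratic penalty on $A_ix_i-b_i$.

\section{Algorithm}\label{sec:alg}

TILDE runs in stages. In each stage it maintains a log-concave measure $\nu$ on $\R^{2d+m}$ and decreases its mass in two ways. Gradients of $f$ produce exponential tilts, and the subproblems \eqref{eq:sub} produce cuts.

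\subsection{Parameters and Reference Measure}

Let $L_f$ and $L$ be Lipschitz constants of $\nabla f$ and $G$. Pick any $x(0)\in\R^d$ and any scales $R,\Lambda>0$. Put $\epsilon_0=L_fR^2+LR\Lambda$ and
\begin{equation}\label{eq:init}
\bar x_0=\bar y_0=X_{R^2/\epsilon_0}\bigl(x(0),\nabla f(x(0)),0\bigr).
\end{equation}
For $s\ge0$, define
\begin{equation}\label{eq:par1}
\begin{gathered}
\epsilon_s=\frac{\epsilon_0}{4^s},\qquad \kappa_s=\frac{L_fR^2}{\epsilon_s},\qquad \chi_s=\Bigl(\frac{LR\Lambda}{\epsilon_s}\Bigr)^{2/3},\\
\tau_s=m\ln(1+\chi_s/m),\qquad T_s=2^{14}(\sqrt{\kappa_s}+\tau_s).
\end{gathered}
\end{equation}
Stage $s\ge1$ turns $(\bar y_{s-1},\bar x_{s-1})$ into $(\bar y_s,\bar x_s)$. Within the stage we drop the index $s$ in \eqref{eq:par1} and set
\begin{equation}\label{eq:par2}
\begin{gathered}
\theta=\kappa^{-1/2},\qquad J=\frac{\theta T}{256},\qquad P^2=32L_f\epsilon,\\
\eta=\frac{128R^2}{T\epsilon},\qquad\sigma=\frac1{\eta L^2},\qquad p^0=\nabla f(\bar y_{s-1}).
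\end{gathered}
\end{equation}

The stage starts from the product probability measure $\nu_0$ under which
\[
x\sim\mathcal N\bigl(x(0),\tfrac{R^2}{T}I\bigr),\qquad p\sim\mathcal N\bigl(p^0,\tfrac{P^2}{T}I\bigr),
\]
and each coordinate of $T\lambda/\Lambda$ has the logistic density $\frac14\cosh^{-2}(\cdot/2)$. The exponential tails of this density are what bring in the $\ell_1$ norm. We associate with $\nu_0$ the convex functions
\begin{align*}
\psi_s(\lambda)&=\min_{\lambda'+\lambda''=\lambda}\Bigl\{\frac{\|\lambda'\|_1}{\Lambda}+\frac{T_s\|\lambda''\|^2}{4\Lambda^2}\Bigr\},\\
Q(z)&=\frac{\|x-x(0)\|^2}{2R^2}+\frac{\|p-p^0\|^2}{2P^2}+\psi_s(\lambda).
\end{align*}

\subsection{Tilting Step for the Smooth Cost}

A stage is divided into phases $j=1,2,\ldots$, each of which uses one gradient. The stage also maintains a point $v\in\R^d$, initially $\bar y_{s-1}$.

To \emph{open} phase $j$, let $\nu_j$ and $v_j$ be the current values of $\nu$ and $v$. Let $(a_j,\pi_j)$ be the $(x,p)$-part of the centroid of $\nu_j$, and compute
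\begin{equation}\label{eq:open}
y_j=\frac{v_j+\theta a_j}{1+\theta},\quad u_j=a_j-y_j,\quad e_j=\pi_j-\nabla f(y_j).
\end{equation}
Note that $y_j=v_j+\theta u_j$. Define the affine functions
\begin{align}
\gamma_j(p)&=\Bigl\langle p-\nabla f(y_j),\,\theta u_j+\frac{e_j}{L_f}\Bigr\rangle-\frac{\|e_j\|^2}{2L_f},\label{eq:gamma}\\
\omega_j(p)&=\frac{T}{16\epsilon}\Bigl(\gamma_j(p)-\frac{\|e_j\|^2}{8L_f}-\frac{\theta\epsilon}{4}\Bigr).\label{eq:omega}
\end{align}
Here $\gamma_j(p)$ is a lower bound on the decrease of $f-\ip{p}{\cdot}$ along the accelerated gradient step from $v_j$ to $y_j+e_j/L_f$.

Let $K$ be the intersection of the halfspaces generated so far in phase $j$; initially it is the whole space. To \emph{tilt}, compute
\begin{equation}\label{eq:tilt}
\begin{gathered}
\beta_j\in\argmin_{\beta\in[0,1]}\int_K\exp(-\beta\omega_j(p))\,d\nu_j,\\
\nu=\mathbf 1_K\exp(-\beta_j\omega_j)\,\nu_j,\qquad D_j=\ln(|\nu_j|/|\nu|),\\
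v=v_j+\beta_j(\theta u_j+e_j/L_f).
\end{gathered}
\end{equation}
Thus the measure decides what fraction of the accelerated step is taken. These quantities are recomputed whenever $K$ changes, and $\beta_j,D_j$ are frozen when the phase closes. Since $\beta=0$ is allowed, $D_j\ge0$.

\subsection{Cutting Step for the Nonsmooth Cost and the Constraints}

The cuts of a stage are numbered $t=1,2,\ldots$, and $j(t)$ is the phase in which cut $t$ is made. To \emph{cut}, let $z^t=(x^t,p^t,\lambda^t)$ be the centroid of $\nu$. With $y=y_{j(t)}$, take the extragradient step
\begin{equation}\label{eq:eg}
\begin{split}
\tilde w^t&=X_\eta(x^t,\nabla f(y),\Pi(\lambda^t)),\\
\tilde\lambda^t&=\Pi(\lambda^t+\sigma G(\tilde w^t)),\\
w^t&=X_\eta(x^t,\nabla f(y),\tilde\lambda^t),\\
q^t&=(\tilde\lambda^t-\lambda^t)/\sigma+G(w^t)-G(\tilde w^t).
\end{split}
\end{equation}
Define the affine function
\begin{equation}\label{eq:cut}
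\begin{split}
c_t(z)={}&\tfrac1\eta\ip{x^t-w^t}{w^t-x}+\ip{p-\nabla f(y)}{w^t-y}\\
&+\ip{q^t}{\lambda-\tilde\lambda^t},
\end{split}
\end{equation}
and intersect $K$ with $\{z:c_t(z)\ge c_t(z^t)\}$.

\subsection{Tilted Centroid Extragradient Algorithm}

Let $c_0(z)=-\sum_j\beta_j\gamma_j(p)$, where the sum includes the current phase. After each tilt we test whether there are weights $\alpha_0\in[0,\frac1{16}]$ and $\alpha_t\ge0$ with $\sum_{t\ge1}\alpha_t=1$ such that
\begin{equation}\label{eq:test}
\sum_{t\ge0}\alpha_tc_t(z)\le\epsilon\,(1+Q(z)),\quad\forall z\in\R^{2d+m}.
\end{equation}
The test fails if no cut has been made. When it passes, the stage ends with
\begin{equation}\label{eq:out}
(\bar y_s,\bar x_s)=\frac{\alpha_0(v,\bar x_{s-1})+\sum_{t\ge1}\alpha_t(y_{j(t)},w^t)}{1+\alpha_0}.
\end{equation}
Algorithm~\ref{alg} collects the steps. Iterations are counted across all stages, and $\hat x(k)$ denotes the most recent $\bar x_s$ available after $k$ iterations. An iteration costs each agent at most two gradients or two local subproblems.

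\begin{algorithm}[t]
\caption{TILDE}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x(0)$ and $R,\Lambda>0$, and compute \eqref{eq:init}.
\FOR{$s=1,2,\ldots$}
\STATE Set \eqref{eq:par1}--\eqref{eq:par2}, $\nu=\nu_0$, and $v=\bar y_{s-1}$. Discard all earlier phases and cuts.
\LOOP[each pass is one iteration]
\STATE If no phase is open, open one by \eqref{eq:open}--\eqref{eq:omega}. Otherwise, cut by \eqref{eq:eg}--\eqref{eq:cut}.
\STATE Tilt by \eqref{eq:tilt}.
\STATE If the test \eqref{eq:test} passes, compute \eqref{eq:out} and end the stage.
\STATE If $\beta_j=1$ or $D_j\ge J$, close the current phase $j$.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Distributed Implementation}\label{ssec:dist}

Agent $i$ stores the $i$th block of every vector in $\R^d$. Let
\begin{equation}\label{eq:xi}
\xi=\sqrt T\,\bigl((x-x(0))/R,\;(p-p^0)/P\bigr),
\end{equation}
which is standard Gaussian under $\nu_0$. Each of $c_t$, $\gamma_j$, and $\omega_j$ is affine in $(\xi,\lambda)$. Its slope in $\xi$ is held blockwise by the agents. Its slope in $\lambda$ and its constant term are obtained from sums of local quantities.

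A standard Gaussian factors over the span of the $\xi$-slopes and its orthogonal complement. Hence all masses in \eqref{eq:tilt} depend on the $\xi$-slopes only through their Gram matrix. The $\xi$-part of a centroid is a linear combination of these slopes, with coefficients determined by the same data. The test \eqref{eq:test} also needs only these data. Indeed, maximizing over $z$ turns it into one convex quadratic inequality in $\alpha$, together with $\|\sum_{t\ge1}\alpha_tq^t\|_\infty\le\epsilon/\Lambda$.

A cutting iteration therefore proceeds as follows.
\begin{enumerate}
\item The root broadcasts $\lambda^t$ and the coefficients of the centroid.
\item The agents compute $\tilde w^t$ and sum $G(\tilde w^t)$ along the tree.
\item The root broadcasts $\tilde\lambda^t$.
\item The agents compute $w^t$. They sum $G(w^t)$, the local parts of the constant term of $c_t$, and the new row of the Gram matrix.
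\item The root tilts and tests. It broadcasts $\beta_j$, the outcome, and the weights $\alpha_t$ if the stage ends.
\end{enumerate}
An opening iteration is similar and shorter. Every iteration takes at most $5\Delta_{\mathcal G}$ rounds.

\begin{rem}\label{rem:cost}
A message at iteration $k$ has $O(m+k)$ entries, regardless of $d$. This is longer than in IPLUX, which also needs no root and exploits sparse constraints. The root evaluates log-concave integrals in dimension at most $m+k$. As in the classical center-of-gravity method, we take these evaluations to be exact and do not count their cost. We have not optimized the numerical constants.
\end{rem}

\section{Convergence Analysis}\label{sec:conv}

\begin{assumption}\label{asm}
Problem \eqref{eq:prob} has the following properties.
\begin{enumerate}[(a)]
\item Each $f_i:\R^{d_i}\to\R$ is convex with $L_f$-Lipschitz gradient, where $L_f>0$. Each $h_i$ is proper, closed, and convex.
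\item The components of each $g_i$ are convex on $\dom h_i$, and $G$ is $L$-Lipschitz on $\dom h$ in the Euclidean norms, where $L>0$.
\item There are an optimal solution $x^\star$ and a multiplier $\lambda^\star\in\mathcal C$ with $\Phi(x)+\ip{\lambda^\star}{G(x)}\ge\Phi^\star$ for all $x\in\dom h$.
\end{enumerate}
\end{assumption}

Parts (b) and (c) follow from the Lipschitz, solvability, and Slater conditions in \cite[Assumption~2]{WWL}. Closedness of $h_i$ ensures that \eqref{eq:sub} has a solution, a property that IPLUX needs as well.

\begin{rem}\label{rem:dom}
Part (a) agrees with the problem statement of \cite{WWL}, but the analysis there needs $f_i$ to be convex and smooth only on $\dom h_i$. TILDE may evaluate gradients outside this set. In that case, replace $(f_i,h_i)$ by $(0,f_i+h_i)$. Theorem~\ref{thm:rate} still applies, but \eqref{eq:sub} then contains $f_i$, as does the non-linearized variant of IPLUX in \cite{WWL}.
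\end{rem}

Let $p^\star=\nabla f(x^\star)$ and
\[
M=\frac{\|x(0)-x^\star\|^2}{R^2}+\Bigl(2+\frac{\|\lambda^\star\|_1}{\Lambda}\Bigr)^2.
\]
We always have $M\ge4$. If $R\ge\|x(0)-x^\star\|$ and $\Lambda\ge\|\lambda^\star\|_1$, then $M\le10$. The algorithm does not use $M$. Assumption~\ref{asm} is in force throughout this section.

We first relate the lifted problem to \eqref{eq:prob}.

\begin{proposition}\label{prop}
Let $y\in\R^d$ and $w\in\dom h$.
\begin{enumerate}[(a)]
\item We have
\begin{align*}
\Gamma(y,w;p^\star,\lambda^\star)&\ge f(y)-f(x^\star)-\ip{p^\star}{y-x^\star}\\
&\ge\|\nabla f(y)-p^\star\|^2/(2L_f).
\end{align*}
\item Let $\lambda^\star\in\mathcal C'\subseteq\mathcal C$. Suppose $\Gamma(y,w;p,\lambda)\le2\delta+\|p-p^\star\|^2/(8L_f)$ for all $p\in\R^d$ and $\lambda\in\mathcal C'$. Then $\Phi(w)+\ip{\lambda}{G(w)}-\Phi^\star\le3\delta$ for all $\lambda\in\mathcal C'$.
\end{enumerate}
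\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

The first lemma shows that the centroid stays near $(a_j,\pi_j)$ until the mass has dropped appreciably. This is why one gradient can serve many cuts.

\begin{lemma}\label{lem:drift}
After any tilt in phase $j$, the centroid $(x,p,\lambda)$ of $\nu$ satisfies
\[
\frac{\|x-a_j\|^2}{R^2}+\frac{\|p-\pi_j\|^2}{P^2}\le\frac{2D_j}{T}.
\]
If $\beta_j<1$, then also $\omega_j(p)\le0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

The second lemma shows that the cuts dominate $\Gamma$ at $x^\star$ and are small at the centroids.

\begin{lemma}\label{lem:cut}
For all $p\in\R^d$, $\lambda\in\mathcal C$, and $t\ge1$,
\begin{align}
c_0(x^\star,p,\lambda)&\ge f(v)-f(\bar y_{s-1})+\ip{p}{\bar y_{s-1}-v},\label{eq:valid0}\\
c_t(x^\star,p,\lambda)&\ge\Gamma(y_{j(t)},w^t;p,\lambda),\label{eq:valid}\\
c_t(z^t)&\le(\epsilon-W_t)/2,\label{eq:depth}
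\end{align}
where $W_t=\|w^t-x^t\|^2/\eta+\sigma\|q^t\|^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cut}.\end{proof}

The third lemma replaces the volume estimate of the center-of-gravity method. For $\vartheta\in(0,1]$ and $\phi=(\phi_x,\phi_p,\phi_\lambda)\in\R^{2d+m}$, let
\[
V_\vartheta(\phi)=\frac{R^2\|\phi_x\|^2+P^2\|\phi_p\|^2}{T}+\frac{4\vartheta^2\Lambda^2\|\phi_\lambda\|^2}{T^2}.
\]

\begin{lemma}\label{lem:slab}
Let $\mathcal S=\{\zeta:|\ip{\phi^i}{\zeta}|\le\delta_i\ \forall i\}$ be an intersection of finitely many slabs with $\delta_i>0$. For every affine function $\ell$, every $\hat z\in\R^{2d+m}$, and every $\vartheta\in(0,1]$,
\begin{align*}
\ln\int_{\hat z+\mathcal S}\exp(\ell)\,d\nu_0\ge{}&\ell(\hat z)-TQ(\hat z)-m\ln\frac1\vartheta\\
&-\sum_i\ln\Bigl(1+\frac{2V_\vartheta(\phi^i)}{\delta_i^2}\Bigr).
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:slab}.\end{proof}

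Together, these lemmas bound the length of a stage and the error of its output. Define
\[
\mathcal C_s=\{\lambda\in\mathcal C:\psi_s(\lambda)\le1+\|\lambda^\star\|_1/\Lambda\}.
\]

\begin{lemma}\label{lem:stage}
Stage $s\ge1$ has at most $12MT_s$ iterations and at most $1+1280M\sqrt{\kappa_s}$ phases. For all $s\ge0$, $p\in\R^d$, and $\lambda\in\mathcal C_s$,
\begin{equation}\label{eq:inv}
\Gamma(\bar y_s,\bar x_s;p,\lambda)\le2M\epsilon_s+\frac{\|p-p^\star\|^2}{8L_f}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

We can now state the main results.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{asm} holds. Run TILDE with any $x(0)$ and any $R,\Lambda>0$, and let
\[
E(k)=\frac{L_fR^2}{k^2}+\frac{LR\Lambda}{k^{3/2}}.
\]
There is an absolute constant $C$ such that, for all $k\ge1$,
\begin{align}
\|r(\hat x(k))\|_\infty&\le CM^3E(k)/\Lambda,\label{eq:rinf}\\
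\|r(\hat x(k))\|&\le CM^3\sqrt{\min\{k,m\}}\,E(k)/\Lambda,\label{eq:r2}\\
\Phi(\hat x(k))-\Phi^\star&\le CM^3E(k),\label{eq:up}\\
\Phi(\hat x(k))-\Phi^\star&\ge-CM^3\|\lambda^\star\|_1E(k)/\Lambda.\label{eq:low}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:cost}
In the setting of Theorem~\ref{thm:rate}, let $0<\epsilon<\epsilon_0$, $\kappa=L_fR^2/\epsilon$, and $\chi=(LR\Lambda/\epsilon)^{2/3}$. TILDE produces a point $\bar x$ with
\[
\max\{\Phi(\bar x)-\Phi^\star,\;\Lambda\|r(\bar x)\|_\infty\}\le3M\epsilon
\]
within
\[
N=O\Bigl(M\sqrt\kappa+M\min\bigl\{\chi,\;m\ln^2(2+\chi/m)\bigr\}\Bigr)
\]
iterations. This takes at most $5\Delta_{\mathcal G}N$ communication rounds. Each agent solves at most $2N+1$ local subproblems and evaluates only $O\bigl(M\sqrt\kappa+\ln(4\epsilon_0/\epsilon)\bigr)$ gradients.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:cost}]See Appendix~\ref{app:thm}.\end{proof}

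\subsection{Comparison with Related Works}

Theorem~1 and Corollary~1 of \cite{WWL} bound the objective error, each inequality violation, and the Euclidean equality residuals by $O(1/k)$. For any fixed problem, Theorem~\ref{thm:rate} improves all of these to $O(k^{-3/2})$. This covers the reformulation in \cite{WWL} as well, if its auxiliary variables are set to $t_i=g_i(\hat x_i)-\frac1n\sum_lg_l(\hat x_l)$.

Only the Euclidean bound \eqref{eq:r2} involves $m$. Uniformly in $m$ it is $O(1/k)$, which is optimal by Theorem~\ref{thm:lower}. Our constants depend on $\|\lambda^\star\|_1$. The objective bound of \cite{WWL} also contains the $\ell_1$ norm of the inequality multipliers, while its other constants use Euclidean norms.

Table~\ref{tab} compares the dependence on $\epsilon$. Relative to \cite{KOS,MBGM,Log26}, the principal novelty is that the exponent $2/3$ is reached for nonlinear, nonsmooth couplings while a smooth term is handled with the optimal number of gradients. The bounds in $\chi$ are also free of logarithms. On the other hand, \cite{KOS} requires a weaker normalization of its matrix than our Euclidean Lipschitz condition, and \cite{MBGM} proves a polynomial running time.

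\begin{table*}[t]
\centering
\caption{Dependence on the accuracy $\epsilon$ of distributed algorithms.}\label{tab}
\begin{tabular}{|l|l|l|c|c|}
\hline
Algorithm & coupling constraints & objective & gradients & communication rounds\\
\hline
IPLUX \cite{WWL} & nonlinear and affine & composite convex & $O(\epsilon^{-1})$ & $O(\epsilon^{-1})$\\
accelerated dual method \cite{Qiu25} & nonlinear and affine & strongly convex & exact local minimization & $O(\epsilon^{-1})$\\
accelerated primal method \cite{Yar26} & affine, condition number enters & smooth convex & $\tilde O(\epsilon^{-1/2})$ & $\tilde O(\epsilon^{-1/2})$\\
primal-dual sliding \cite{LOZ} & consensus & smooth convex on a set & $O(\epsilon^{-1/2})$ & $O(\epsilon^{-1})$\\
TILDE & nonlinear and affine & composite convex & $O(\epsilon^{-1/2})$ & $O(\epsilon^{-2/3})$\\
\hline
\end{tabular}
\end{table*}

\section{Worst-Case Examples}\label{sec:lower}

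In high dimension, deterministic algorithms need $\Omega(\sqrt{L_fR^2/\epsilon})$ gradients even for unconstrained quadratics \cite{Nem92,Nes}. The gradient count in Theorem~\ref{thm:cost} is thus optimal up to its additive logarithm. For the other two resources we adapt the chain construction of \cite{Nem92}.

A lower bound on rounds must restrict the algorithm, since otherwise the agents could send each other their data. Consider an instance with $f=h=0$ and only equality constraints. Call a set of rows \emph{$i$-closed} if it contains the support of every column of $A_i$ whose support it meets. Let $I_i(0)$ be the smallest $i$-closed set containing the support of $b_i$. Let $I_i(k+1)$ be the smallest $i$-closed set containing $I_i(k)$ and $I_l(k)$ for all neighbors $l$ of $i$.

An algorithm is \emph{support-respecting} if, after $k$ rounds, the output of agent $i$ vanishes at every coordinate whose column is zero on $I_i(k)$. Local computation and message lengths are unlimited. When started from zero, TILDE and IPLUX with dense constraints are of this type.

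\begin{theorem}\label{thm:lower}
Let $L,R>0$ and $k\ge1$. Each instance below has $f=h=0$ and satisfies both Slater's condition and Assumption~\ref{asm}, with $\|x^\star\|=R$ and $\lambda^\star=0$.
\begin{enumerate}[(a)]
\item Consider any deterministic algorithm, centralized or not, that accesses the problem through at most $k$ evaluations of $G$ or \eqref{eq:sub}. There is an instance with $4(k+1)$ inequality constraints on which its output $\hat x$ satisfies
\[
\|r(\hat x)\|_\infty\ge\frac{LR}{8(k+1)^{3/2}},\qquad\|r(\hat x)\|\ge\frac{LR}{8(k+1)}.
\]
\item On every connected graph with $n\ge2$, there is an instance on which the output $\hat x$ of any support-respecting algorithm after $k$ rounds satisfies
\[
\|r(\hat x)\|_\infty\ge\frac{LR}{2(k/\Delta_{\mathcal G}+2)^{3/2}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $M\le10$, part (a) matches the terms proportional to $L$ in \eqref{eq:rinf} and \eqref{eq:r2} up to an absolute constant. Part (b) matches that term in \eqref{eq:rinf} when time is measured in rounds and $k\ge5\Delta_{\mathcal G}$.

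\section{Conclusion}\label{sec:concl}

The optimal dimension-free rate for composite convex optimization with coupling constraints is $k^{-3/2}$ when each constraint is measured separately. It can be attained over a network while using the same order of gradient evaluations as in unconstrained smooth minimization. We leave open whether a method without a root and with inexpensive iterations can do the same, and whether the gradient bound persists when $f$ is smooth only on $\dom h$.

\appendix

We use the following published facts.
\begin{enumerate}[(F1)]
\item For a log-concave probability density, a halfspace whose boundary contains the mean has probability between $1/\mathrm e$ and $1-1/\mathrm e$ \cite{LV07}.
\item Marginals of log-concave functions are log-concave \cite{Prekopa}.
\item For a centered Gaussian vector $(Y_i)$ and $\delta_i>0$, $\Pr(|Y_i|\le\delta_i\ \forall i)\ge\prod_i\Pr(|Y_i|\le\delta_i)$ \cite{Sidak}.
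\item A standard logistic variable is distributed as the product of a standard Gaussian and an independent positive variable \cite{AM74}. Its variance is $\pi^2/3<4$.
\item If $F(\alpha,z)$ is continuous, convex in $\alpha$ on a compact convex set, and concave in $z$ on a convex set, then $\min_\alpha\sup_zF=\sup_z\min_\alpha F$ \cite{Sion}.
\end{enumerate}

We also record some consequences of \eqref{eq:par1}--\eqref{eq:par2}. We have $\kappa_s+\chi_s^{3/2}=4^s$ and $\ln(1+\chi_s)\le\tau_s\le\chi_s$. The sequence $T_s$ is increasing, and $T_0\ge1$. For $s\ge1$, either $\kappa_s\ge1$ or $\chi_s\ge2$, so $\sqrt{\kappa_s}+\tau_s\ge1$. Also, $\ln4^s\le\ln(1+\kappa_s)+\frac32\ln(1+\chi_s)$. Therefore, in every stage,
\begin{equation}\label{eq:facts}
\begin{gathered}
T\ge2^{14},\qquad\theta T\ge2^{14},\qquad J\ge64,\\
\theta^2L_fR^2=\epsilon,\qquad\ln4^s\le2^{-13}T.
\end{gathered}
\end{equation}

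\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

By Assumption~\ref{asm}(c), $\ip{\lambda^\star}{G(x^\star)}=0$ and $x^\star$ minimizes $f+h+\ip{\lambda^\star}{G}$. Since $f$ is differentiable,
\[
h(w)+\ip{\lambda^\star}{G(w)}+\ip{p^\star}{w-x^\star}\ge h(x^\star).
\]
This is the first inequality in (a). The second holds for every convex function with $L_f$-Lipschitz gradient \cite[Theorem~2.1.5]{Nes}.

For (b), part (a) gives $\|\nabla f(y)-p^\star\|^2\le4L_f\delta$. Take $p=\nabla f(y)+L_f(w-y)$. Then
\begin{align*}
f(y)+\ip{p}{w-y}&\ge f(w)+\tfrac{L_f}{2}\|w-y\|^2,\\
\|p-p^\star\|^2/(8L_f)&\le\delta+\tfrac{L_f}{4}\|w-y\|^2.
\end{align*}
Substituting both into the hypothesis proves (b).

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

The derivative at $\beta_j$ of the integral in \eqref{eq:tilt} is $-\int\omega_j\,d\nu=-|\nu|\,\omega_j(p)$. Hence $\omega_j(p)\le0$ if $\beta_j<1$, and $\beta_j\omega_j(p)\ge0$ in all cases. The relative entropy of $\nu/|\nu|$ with respect to $\nu_j/|\nu_j|$ is therefore
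\[
H=D_j-\beta_j\omega_j(p)\le D_j.
\]

Let $\E_j$ denote expectation under $\nu_j/|\nu_j|$. In the coordinates \eqref{eq:xi}, the density of $\nu_j$ is $\exp(-\|\xi\|^2/2)\varrho(\xi,\lambda)$ with $\varrho$ log-concave. By (F2), the function
\[
\phi\mapsto\ln\int\exp(-\|\xi-\phi\|^2/2)\,\varrho(\xi,\lambda)\,d\xi\,d\lambda
\]
is concave. Up to a constant it equals $\ln\E_j\exp\ip{\phi}{\xi}-\|\phi\|^2/2$. Comparing with its tangent at $0$ gives
\[
\ln\E_j\exp\ip{\phi}{\xi-\E_j\xi}\le\|\phi\|^2/2.
\]
Let $\bar\xi$ be the mean of $\xi$ under $\nu/|\nu|$. By Jensen's inequality, $\ip{\phi}{\bar\xi-\E_j\xi}\le H+\|\phi\|^2/2$. Taking $\phi=\bar\xi-\E_j\xi$ yields $\|\bar\xi-\E_j\xi\|^2\le2D_j$, as claimed.

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

\subsubsection{Proof of \eqref{eq:valid0}}
Let $F=f-\ip{p}{\cdot}$ and $y_j^+=y_j+e_j/L_f=v_j+\theta u_j+e_j/L_f$. Convexity and smoothness at $y_j$ give
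\[
F(v_j)-F(y_j^+)\ge\ip{\nabla F(y_j)}{v_j-y_j^+}-\frac{\|e_j\|^2}{2L_f}=\gamma_j(p).
\]
By convexity, moving from $v_j$ to $v_j+\beta_j(y_j^+-v_j)$ decreases $F$ by at least $\beta_j\gamma_j(p)$. Summing over the phases proves \eqref{eq:valid0}.

\subsubsection{Proof of \eqref{eq:valid}}
In the rest of this proof we omit the phase index $j(t)$ and write $g=\nabla f(y)$. The optimality of $w^t$ in \eqref{eq:sub} and $\ip{\tilde\lambda^t}{G(x^\star)}\le0$ imply
\begin{align*}
\tfrac1\eta\ip{x^t-w^t}{w^t-x^\star}\ge{}&h(w^t)-h(x^\star)\\
&+\ip{g}{w^t-x^\star}+\ip{\tilde\lambda^t}{G(w^t)}.
\end{align*}
For $\lambda\in\mathcal C$, the projection in \eqref{eq:eg} gives $\ip{\lambda^t+\sigma G(\tilde w^t)-\tilde\lambda^t}{\lambda-\tilde\lambda^t}\le0$. Equivalently,
\[
\ip{q^t}{\lambda-\tilde\lambda^t}\ge\ip{G(w^t)}{\lambda-\tilde\lambda^t}.
\]
Substitute these two inequalities into \eqref{eq:cut} and use $\ip{g}{y-x^\star}\ge f(y)-f(x^\star)$ to obtain \eqref{eq:valid}.

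\subsubsection{Proof of \eqref{eq:depth}}
Strong convexity of the two subproblems in \eqref{eq:eg} gives
\[
\|w^t-\tilde w^t\|^2/\eta\le\ip{\Pi(\lambda^t)-\tilde\lambda^t}{G(w^t)-G(\tilde w^t)}.
\]
Since $\Pi$ is nonexpansive and $\tilde\lambda^t\in\mathcal C$, it follows that $\|w^t-\tilde w^t\|\le\eta L\|\tilde\lambda^t-\lambda^t\|$. As $\sigma\eta L^2=1$, we get $\|\sigma q^t-(\tilde\lambda^t-\lambda^t)\|\le\|\tilde\lambda^t-\lambda^t\|$. Squaring yields
\begin{equation}\label{eq:d1}
\ip{q^t}{\lambda^t-\tilde\lambda^t}\le-\sigma\|q^t\|^2/2.
\end{equation}

A cut is made only when the preceding tilt gave $\beta_j<1$ and $D_j<J$. By Lemma~\ref{lem:drift}, $\omega(p^t)\le0$ and
\begin{equation}\label{eq:near}
\frac{\|x^t-a\|^2}{R^2}+\frac{\|p^t-\pi\|^2}{P^2}\le\frac{\theta}{128}.
\end{equation}
Since $e=\pi-g$, we can rewrite \eqref{eq:gamma} as
\[
\gamma(p)=\theta\ip{p-g}{u}+\frac{\|p-g\|^2-\|p-\pi\|^2}{2L_f}.
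\]
Thus $\omega(p^t)\le0$ and $\|e\|^2\le2\|p^t-g\|^2+2\|p^t-\pi\|^2$ give
\[
\ip{p^t-g}{u}\le\frac\epsilon4+\frac{3\|p^t-\pi\|^2-\|p^t-g\|^2}{4\theta L_f}.
\]
By Young's inequality,
\begin{align*}
\ip{p^t-g}{w^t-a}\le{}&\frac{\|p^t-g\|^2}{4\theta L_f}\\
&+2\theta L_f\bigl(\|w^t-x^t\|^2+\|x^t-a\|^2\bigr).
\end{align*}
Add the last two inequalities. Since $2\theta L_f\eta=256/(\theta T)\le\frac12$,
\begin{align*}
\ip{p^t-g}{w^t-y}\le{}&\frac\epsilon4+\frac{\|w^t-x^t\|^2}{2\eta}\\
&+\frac\epsilon\theta\Bigl(\frac{24\|p^t-\pi\|^2}{P^2}+\frac{2\|x^t-a\|^2}{R^2}\Bigr).
\end{align*}
The last term is at most $\epsilon/4$ by \eqref{eq:near}. The first term of \eqref{eq:cut} at $z^t$ equals $-\|w^t-x^t\|^2/\eta$. Together with \eqref{eq:d1}, this proves \eqref{eq:depth}.

\subsection{Proof of Lemma~\ref{lem:slab}}\label{app:slab}

Let $\mu$ be the centered translate of $\nu_0$, with even density $\exp(-U)$, and let $\Delta z=\hat z-(x(0),p^0,0)$. The function $\varphi(t)=2\ln\cosh(t/2)$ satisfies $|\varphi'|\le1$ and $\varphi''\le\frac12$. So for any splitting $b=b'+b''$,
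\[
\tfrac12\bigl(\varphi(t+b)+\varphi(t-b)\bigr)\le\varphi(t)+|b'|+(b'')^2/4.
\]
Summing over the logistic coordinates and adding the Gaussian ones gives
\[
\tfrac12\bigl(U(\Delta z+\zeta)+U(\Delta z-\zeta)\bigr)\le U(\zeta)+TQ(\hat z).
\]
Since $\mathcal S=-\mathcal S$, we may average the integrand over $\pm\zeta$. The arithmetic-geometric mean inequality then gives
\[
\int_{\hat z+\mathcal S}\exp(\ell)\,d\nu_0\ge\exp\bigl(\ell(\hat z)-TQ(\hat z)\bigr)\,\mu(\mathcal S).
\]

Let $\zeta\sim\mu$ and $\zeta'=(\zeta_x,\zeta_p,\vartheta\zeta_\lambda)$. The logistic density decreases away from $0$, so the density of $\zeta'$ is at most $\vartheta^{-m}\exp(-U)$. Hence $\mu(\mathcal S)\ge\vartheta^m\Pr(\zeta'\in\mathcal S)$.

Conditionally on the mixing variables in (F4), $\zeta'$ is a centered Gaussian vector. The conditional variance $\Sigma_i$ of $\ip{\phi^i}{\zeta'}$ satisfies $\E\Sigma_i\le V_\vartheta(\phi^i)$. For a standard Gaussian $Y$ and $t>0$,
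\[
\Pr(|Y|\le t)\ge1-\exp(-t^2/2)\ge(1+2/t^2)^{-1}.
\]
By (F3) and two applications of Jensen's inequality,
\begin{align*}
\ln\Pr(\zeta'\in\mathcal S)&\ge-\sum_i\E\ln(1+2\Sigma_i/\delta_i^2)\\
&\ge-\sum_i\ln(1+2V_\vartheta(\phi^i)/\delta_i^2).
\end{align*}
Combining the three estimates proves the lemma.

\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

Let $R_0=\sqrt{\epsilon_0/L_f}\ge R$. We prove the lemma by induction on $s$, together with the crude bound
\begin{equation}\label{eq:crude}
\|\bar y_s-x^\star\|\le(s+1)(MT_s)^2R_0.
\end{equation}
Note that $\lambda^\star\in\mathcal C_s\subseteq\mathcal C_{s-1}$.

\subsubsection{Initialization}
Put $\rho_0=\|x(0)-x^\star\|/R$ and $\rho=\|\bar x_0-x^\star\|/R$. Since $\epsilon_0/R^2\ge L_f$, the proximal gradient step \eqref{eq:init} satisfies $\Phi(\bar x_0)-\Phi^\star\le\frac{\epsilon_0}{2}(\rho_0^2-\rho^2)$. For $\lambda\in\mathcal C$, we have $\ip{\lambda}{G(\bar x_0)}\le LR\rho\|\lambda\|\le\epsilon_0\rho\|\lambda\|/\Lambda$. Therefore
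\[
\Gamma(\bar y_0,\bar x_0;p,\lambda)\le\frac{\epsilon_0}{2}\Bigl(\rho_0^2-\rho^2+\frac{2\rho\|\lambda\|}{\Lambda}\Bigr).
\]
The right-hand side is at most $\frac{\epsilon_0}2(\rho_0^2+\|\lambda\|^2/\Lambda^2)$. As $\|\lambda\|/\Lambda\le1+\psi_0(\lambda)$, this is at most $M\epsilon_0/2$ on $\mathcal C_0$, which proves \eqref{eq:inv}. At $\lambda=\lambda^\star$ the left-hand side is nonnegative. Hence $\rho\le\rho_0+2\|\lambda^\star\|/\Lambda\le3\sqrt M$, which proves \eqref{eq:crude}.

Now fix a stage $s\ge1$ and assume \eqref{eq:inv} and \eqref{eq:crude} for $s-1$. By Proposition~\ref{prop}(a),
\begin{equation}\label{eq:warm}
\begin{gathered}
f(\bar y_{s-1})-f(x^\star)-\ip{p^\star}{\bar y_{s-1}-x^\star}\le8M\epsilon,\\
\|p^0-p^\star\|^2\le16L_fM\epsilon.
\end{gathered}
\end{equation}

\subsubsection{The potential}
Consider an iteration at which the test fails. Suppose that $N$ phases have been opened and $N_c$ cuts have been made. Let $D=\sum_jD_j=-\ln|\nu|$ and $B=\sum_jB_j$, where
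\[
B_j=\frac{T\beta_j}{16\epsilon}\Bigl(\frac{\|e_j\|^2}{8L_f}+\frac{\theta\epsilon}{4}\Bigr).
\]
By \eqref{eq:omega} and \eqref{eq:tilt}, $\nu$ is the restriction of $\exp(\ell)\nu_0$ to the intersection of all halfspaces of the stage, where
\begin{equation}\label{eq:ell}
\ell(z)=B+\frac{T}{16\epsilon}c_0(z).
\end{equation}

No $c_t$ with $t\ge1$ is constant, since otherwise the test would pass by \eqref{eq:depth}. By (F1), each cut multiplies the mass by at most $1-1/\mathrm e$, and the following tilt cannot increase it. A closed phase has $D_j\ge J$, or else $\beta_j=1$ and so $B_j\ge J$. Consequently,
\begin{equation}\label{eq:counts}
N_c\le2.2D,\qquad\#\{\text{closed phases}\}\le(D+B)/J.
\end{equation}
The second bound includes the current phase if it closes at this iteration. In the next three steps we show that
\begin{equation}\label{eq:pot}
D+B\le5MT.
\end{equation}

\subsubsection{A point that survives with a margin}
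Define the nonnegative convex function
\[
\tilde Q(z)=Q(z)+\frac{\max\{0,-c_0(z)\}}{16\epsilon},
\]
and let $z^\star=(x^\star,p^\star,\lambda^\star)$. Since $x^\star$ minimizes $f-\ip{p^\star}{\cdot}$, \eqref{eq:valid0} and \eqref{eq:warm} give $-c_0(z^\star)\le8M\epsilon$. Using \eqref{eq:warm} again,
\[
\tilde Q(z^\star)\le(M-4)+M/4+M/2.
\]
Moreover, $c_t(z^\star)\ge0$ for $t\ge1$, by \eqref{eq:valid} and Proposition~\ref{prop}(a).

Suppose $N_c\ge1$. The test fails, so (F5) provides a point $z$ with $\min_{t\ge1}c_t(z)>\epsilon(1+\tilde Q(z))$. Put $\hat z=z^\star+(z-z^\star)/(1+\tilde Q(z))$. Then
\begin{equation}\label{eq:zhat}
c_t(\hat z)\ge\epsilon\quad\forall t\ge1,\qquad\tilde Q(\hat z)\le\tilde Q(z^\star)+1\le2M.
\end{equation}
If $N_c=0$, then \eqref{eq:zhat} holds with $\hat z=z^\star$.

\subsubsection{Slabs around this point}
The gradient of $c_t$ is $\phi^t+(0,u_{j(t)},0)$, where
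\[
\phi^t=\bigl((w^t-x^t)/\eta,\;w^t-a_{j(t)},\;q^t\bigr).
\]
The vectors $u_j$ can be long, but they obey a recursion with small innovations. From $(1+\theta)u_j=a_j-v_j$ and \eqref{eq:tilt}, for $j<N$,
\begin{gather*}
u_{j+1}=\varrho_ju_j+\iota_j,\qquad\varrho_j=1-\frac{\beta_j\theta}{1+\theta}\in[0,1],\\
\iota_j=\frac{a_{j+1}-a_j-\beta_je_j/L_f}{1+\theta}.
\end{gather*}
Lemma~\ref{lem:drift} and the definition of $B_j$ give
\begin{equation}\label{eq:iota}
\|\iota_j\|^2\le\frac{4R^2D_j}{T}+\frac{256\epsilon B_j}{TL_f}.
\end{equation}

A \emph{block of level} $l\ge0$ is a set $I=\{i2^l+1,\ldots,(i+1)2^l\}$, with $i\ge0$ an integer, that is contained in $\{1,\ldots,N-1\}$. For such a block let
\[
u_I=\sum_{j\in I}\Bigl(\prod_{j'\in I,\,j'>j}\varrho_{j'}\Bigr)\iota_j,
\]
so that $\|u_I\|^2\le2^l\sum_{j\in I}\|\iota_j\|^2$. By the binary expansion of $j-1$, each $u_j$ is a linear combination of $u_1$ and at most one $u_I$ per level, with coefficients in $[0,1]$.

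Let $\mathcal S$ be the set of $\zeta$ that satisfy
\begin{align}
|\ip{\phi^t}{\zeta}|&\le\epsilon/4+W_t/2&&\text{for every cut }t,\label{eq:s1}\\
|\ip{u_I}{\zeta_p}|&\le2^{-l}\epsilon/16&&\text{for every block $I$ of level }l,\label{eq:s2}\\
|\ip{u_1}{\zeta_p}|&\le\epsilon/8.\label{eq:s3}
\end{align}
On $\mathcal S$ we have $|\ip{u_j}{\zeta_p}|\le\epsilon/4$ for all $j\le N$. By \eqref{eq:zhat} and \eqref{eq:depth},
\[
c_t(\hat z+\zeta)\ge\epsilon-(\epsilon/4+W_t/2)-\epsilon/4\ge c_t(z^t).
\]
So no cut removes any point of $\hat z+\mathcal S$.

Apply Lemma~\ref{lem:slab} to \eqref{eq:ell} with $\vartheta=(1+\chi/m)^{-3/2}$. We have $m\ln(1/\vartheta)=\frac32\tau\le MT/4$ and $\ell(\hat z)-TQ(\hat z)\ge B-T\tilde Q(\hat z)$. Hence
\begin{equation}\label{eq:master}
D+B\le2MT+MT/4+S_1+S_2+S_3,
\end{equation}
where $S_1,S_2,S_3$ are the sums of the logarithms in Lemma~\ref{lem:slab} over the slabs \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3}, respectively.

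\subsubsection{Cost of the slabs}
For $S_1$, the relations \eqref{eq:par2}, \eqref{eq:facts}, and \eqref{eq:near} give
\begin{gather*}
\frac{R^2}{T\eta}=\frac{\epsilon}{128},\qquad\frac{2P^2\eta}{T}=\frac{2^{13}\epsilon}{(\theta T)^2}\le\frac{\epsilon}{128},\\
\frac{2P^2}{T}\|x^t-a_{j(t)}\|^2\le\frac{\epsilon^2}{2\theta T}\le\frac{\epsilon^2}{256}.
\end{gather*}
Since $\ln(1+b)\ge b/(1+b)$ for $b\ge0$, we have $\vartheta^2\chi^3\le\tau^3$, and so
\[
\frac{4\vartheta^2\Lambda^2}{T^2\sigma}=\frac{512\vartheta^2\chi^3}{T^3}\,\epsilon\le\frac{\epsilon}{64}.
\]
It follows that
\[
V_\vartheta(\phi^t)\le\frac{\epsilon^2}{256}+\frac{\epsilon W_t}{64}\le\frac1{16}\Bigl(\frac\epsilon4+\frac{W_t}2\Bigr)^2.
\]
With \eqref{eq:counts}, this gives $S_1\le N_c/8\le0.275D$.

For $S_2$, put $b_j=2^{14}L_f\|\iota_j\|^2/(T\epsilon)$. By \eqref{eq:iota} and \eqref{eq:facts},
\[
b_j\le\frac{2^{16}D_j}{(\theta T)^2}+\frac{2^{22}B_j}{T^2}\le\frac{D_j+B_j}{64}.
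\]
A block $I$ of level $l$ contributes at most
\[
\ln\Bigl(1+8^l\sum_{j\in I}b_j\Bigr)\le l\ln16+2^{-l}\sum_{j\in I}b_j.
\]
The blocks of level $l$ are disjoint, and there are at most $2^{-l}(N-1)$ of them. Summing over $l$, and using $N-1\le(D+B)/64$ from \eqref{eq:counts}, we get
\[
S_2\le6(N-1)+2\sum_{j<N}b_j\le(D+B)/8.
\]

For $S_3$, note that $a_1=x(0)$ and $v_1=\bar y_{s-1}$. By \eqref{eq:crude},
\[
\|u_1\|\le(s+1)(MT)^2R_0\le2^s(MT)^2R_0.
\]
Using $L_fR_0^2=4^s\epsilon$, \eqref{eq:facts}, and $MT\ge2^{16}$, we obtain
\begin{align*}
S_3&=\ln\Bigl(1+\frac{2^{12}L_f\|u_1\|^2}{T\epsilon}\Bigr)\le\ln\bigl(1+16^s(MT)^4\bigr)\\
&\le1+2^{-12}T+4\ln(MT)\le MT/4.
\end{align*}
Now \eqref{eq:master} gives $D+B\le\frac52MT+0.4(D+B)$, which proves \eqref{eq:pot}.

\subsubsection{Length of the stage}
The bounds \eqref{eq:counts} and \eqref{eq:pot} hold whenever the test fails, and a phase closes only at such an iteration. So the stage has at most $1+11MT$ cuts and at most
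\[
1+5MT/J=1+1280M\sqrt\kappa
\]
phases. Each iteration makes a cut or opens a phase. Since $J\ge64$, the stage ends within $12MT$ iterations.

\subsubsection{Output of the stage}
Fix $p\in\R^d$ and $\lambda\in\mathcal C_s$, and suppress these arguments of $\Gamma$. The right-hand side of \eqref{eq:valid0} equals $\Gamma(v,\bar x_{s-1})-\Gamma(\bar y_{s-1},\bar x_{s-1})$. Evaluate \eqref{eq:test} at $(x^\star,p,\lambda)$ and use Lemma~\ref{lem:cut}, \eqref{eq:out}, and the convexity of $\Gamma$. This gives
\[
(1+\alpha_0)\Gamma(\bar y_s,\bar x_s)\le\alpha_0\Gamma(\bar y_{s-1},\bar x_{s-1})+\epsilon\bigl(1+Q(x^\star,p,\lambda)\bigr).
\]
By the induction hypothesis, $\alpha_0\le\frac1{16}$, and \eqref{eq:warm},
\begin{align*}
\alpha_0\Gamma(\bar y_{s-1},\bar x_{s-1})&\le\frac{M\epsilon}{2}+\frac{\|p-p^\star\|^2}{128L_f},\\
\epsilon\bigl(1+Q(x^\star,p,\lambda)\bigr)&\le M\epsilon+\frac{\|p-p^0\|^2}{64L_f}\\
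&\le\frac{3M\epsilon}{2}+\frac{\|p-p^\star\|^2}{32L_f}.
\end{align*}
This proves \eqref{eq:inv}.

It remains to prove \eqref{eq:crude}. There are at most $5MT/64$ closed phases, and their $D_j$ sum to at most $5MT$. By Lemma~\ref{lem:drift} and the Cauchy-Schwarz inequality, both $\|a_j-x(0)\|/R$ and $\|\pi_j-p^0\|/P$ are at most $M\sqrt T$ in every phase. With \eqref{eq:warm} and $P/L_f\le3R_0$, we get
\[
\|a_j-x^\star\|\le2M\sqrt TR_0,\qquad\frac{\|\pi_j-p^\star\|}{L_f}\le6M\sqrt TR_0.
\]
The map $y\mapsto y-\nabla f(y)/L_f$ is nonexpansive, so
\[
\|y_j+e_j/L_f-x^\star\|\le\|y_j-x^\star\|+\|\pi_j-p^\star\|/L_f.
\]
Hence $y_j$ and every value of $v$ in phase $j$ lie within distance $\|v_j-x^\star\|+8M\sqrt TR_0$ of $x^\star$. There are at most $MT$ phases, and $\bar y_s$ is a convex combination of such points. Thus
\[
\|\bar y_s-x^\star\|\le\|\bar y_{s-1}-x^\star\|+(MT)^2R_0,
\]
which completes the induction.

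\subsection{Proof of Theorems~\ref{thm:rate} and~\ref{thm:cost}}\label{app:thm}

By \eqref{eq:inv} and Proposition~\ref{prop}(b),
\[
\Phi(\bar x_s)+\ip{\lambda}{G(\bar x_s)}-\Phi^\star\le3M\epsilon_s,\quad\forall\lambda\in\mathcal C_s.
\]
The set $\mathcal C_s$ contains $0$, as well as $\lambda^\star+\lambda'$ for every $\lambda'\in\mathcal C$ with $\psi_s(\lambda')\le1$. For such $\lambda'$, Assumption~\ref{asm}(c) gives $\ip{\lambda'}{G(\bar x_s)}\le3M\epsilon_s$. Write $r=r(\bar x_s)$. We may take $\lambda'$ to be $\Lambda$ times any signed coordinate vector in $\mathcal C$, or $\lambda'=2\Lambda r/(\sqrt{T_s}\|r\|)$ if $r\ne0$. Therefore
\begin{equation}\label{eq:stagebounds}
\begin{gathered}
\Phi(\bar x_s)-\Phi^\star\le3M\epsilon_s,\qquad\Lambda\|r\|_\infty\le3M\epsilon_s,\\
\Lambda\|r\|\le\tfrac32M\epsilon_s\sqrt{T_s}.
\end{gathered}
\end{equation}
Assumption~\ref{asm}(c) also gives $\Phi(\bar x_s)-\Phi^\star\ge-\|\lambda^\star\|_1\|r\|_\infty$.

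\subsubsection{Theorem~\ref{thm:cost}}
The sequences $\sqrt{\kappa_i}$ and $\chi_i$ are geometric with ratio at least $2$. Hence $\sum_{i\le s}\sqrt{\kappa_i}\le2\sqrt{\kappa_s}$ and $\sum_{i\le s}\tau_i\le2\chi_s$. In the second sum, the terms with $\chi_i\le m$ add up to at most $2m$. There are $O(\ln(2+\chi_s/m))$ other terms, each at most $\tau_s$. So this sum is also $O(m\ln^2(2+\chi_s/m))$.

Take $s=\lceil\log_4(\epsilon_0/\epsilon)\rceil$, so that $\epsilon/4<\epsilon_s\le\epsilon$. The accuracy and the iteration count follow from \eqref{eq:stagebounds} and Lemma~\ref{lem:stage}. Stage $i$ evaluates one gradient for $p^0$ and one per phase, which is at most $2+1280M\sqrt{\kappa_i}$. Summing over $i\le s$ gives the gradient count.

\subsubsection{Theorem~\ref{thm:rate}}
Let $\hat x(k)=\bar x_s$. Stage $s+1$ has not ended after $k$ iterations, so
\[
k<12M\sum_{i=1}^{s+1}T_i\le24\cdot2^{14}M(\sqrt{\kappa_{s+1}}+\chi_{s+1}).
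\]
Thus $\sqrt{\kappa_{s+1}}$ or $\chi_{s+1}$ exceeds $k/(2^{20}M)$. In either case $\epsilon_s=4\epsilon_{s+1}=O(M^2E(k))$. This proves \eqref{eq:rinf}, \eqref{eq:up}, and \eqref{eq:low}.

Finally, $L_fR^2\le k^2E(k)$ and $LR\Lambda\le k^{3/2}E(k)$, so
\begin{align*}
\epsilon_s\sqrt{T_s}&\le2^7\bigl(\epsilon_s^{3/4}(L_fR^2)^{1/4}+\epsilon_s^{2/3}(LR\Lambda)^{1/3}\bigr)\\
&=O\bigl(M^2\sqrt k\,E(k)\bigr).
\end{align*}
Together with \eqref{eq:stagebounds} and $\|r\|\le\sqrt m\|r\|_\infty$, this proves \eqref{eq:r2}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For orthonormal families $\mathbf u_1,\ldots,\mathbf u_N$ and $\mathbf v_1,\ldots,\mathbf v_N$, and with $\mathbf u_{N+1}=0$, let
\[
A=\frac12\sum_{j=1}^N(\mathbf u_j-\mathbf u_{j+1})\mathbf v_j^T,\qquad b=\frac{R}{2\sqrt N}\mathbf u_1.
\]
The spectral norm of $A$ is at most $1$. The point $x^\star=\frac{R}{\sqrt N}\sum_j\mathbf v_j$ has norm $R$ and satisfies $Ax^\star=b$. If $\hat x\perp\mathbf v_N$, then
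\begin{equation}\label{eq:chain}
\Bigl\langle\sum_{j=1}^N\mathbf u_j,\;A\hat x-b\Bigr\rangle=-\frac{R}{2\sqrt N}.
\end{equation}

(a) Take $N=k+1$, choose both families in $\R^{2N}$, and let one agent hold the inequality constraints
\[
G(x)=\frac{L}{\sqrt2}\begin{bmatrix}Ax-b\\b-Ax\end{bmatrix}-\delta\mathbf 1\le0,\qquad\delta=\frac{LR}{8N^{3/2}}.
\]
Then $x^\star$ is a Slater point. The $t$th oracle call can be answered from products $A\mathbf x_t$ and $A^T\mathbf y_t$, where $\mathbf x_t$ and $\mathbf y_t$ are determined by the query.

Fix $\mathbf u_1$. After the $t$th query, choose a unit vector $\mathbf v_t$ orthogonal to $\mathbf v_1,\ldots,\mathbf v_{t-1},\mathbf x_1,\ldots,\mathbf x_t$, and a unit vector $\mathbf u_{t+1}$ orthogonal to $\mathbf u_1,\ldots,\mathbf u_t,\mathbf y_1,\ldots,\mathbf y_t$. The two products then depend only on vectors already chosen. At the end, choose $\mathbf v_N$ in the same way with $\mathbf x_N=\hat x$. Each choice has fewer than $2N$ linear constraints, so it is possible.

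By \eqref{eq:chain}, $\|A\hat x-b\|\ge R/(2N)$, and hence $\|A\hat x-b\|_\infty\ge R/(2N)^{3/2}$. Therefore
\[
\|r(\hat x)\|_\infty\ge\frac{LR}{4N^{3/2}}-\delta,\qquad\|r(\hat x)\|\ge\frac{LR}{2\sqrt2N}-\delta\sqrt{2N},
\]
which gives (a).

(b) Take $N=\lfloor k/\Delta_{\mathcal G}\rfloor+2$, let both families be the standard basis of $\R^N$, and impose $L(Ax-b)=0$. Pick two agents at distance $\Delta_{\mathcal G}$. Give the right-hand side and the odd columns to the first, and the even columns to the second. Give every other agent one zero column.

Column $j<N$ is supported on rows $j$ and $j+1$, and consecutive columns have different owners. By induction on $j$, row $j$ does not enter the set $I_i$ of the owner of column $j$ before round $(j-1)\Delta_{\mathcal G}$. Since $(N-1)\Delta_{\mathcal G}>k$, the coordinate of $\hat x$ belonging to column $N$ is zero. Then \eqref{eq:chain} gives $\|r(\hat x)\|_\infty\ge LR/(2N^{3/2})$, which proves (b).

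\end{document}
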